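\documentclass{article}

\usepackage{amsfonts,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[small]{titlesec}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\yd}{y_{\mathrm{d}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Parabolic optimal control with combinatorial switching constraints:\\
Linearly convergent outer approximation and the exact rate of most violated cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

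\begin{document}
\maketitle

\begin{abstract}
Buchheim, Gr\"utering, and Meyer solve the convexification of a parabolic control
problem with binary switches by adding most violated cutting planes. They prove
convergence, without a rate, for a positive Tikhonov parameter $\alpha$ and
nested quasi-uniform partitions of the time horizon. We show that a different
choice of the cutting plane removes these three hypotheses and gives linear
convergence, up to an explicit mesh error. The contraction factor is independent
of the switching constraints, of the partitions, and of $\alpha\ge0$. We also
determine the worst-case behavior of the original algorithm. On fine partitions,
its gap after $k$ iterations is of the exact order $1/(1+\alpha k)$, already for
one switch with a bounded number of switchings. For $\alpha=0$, it may fail to
converge.

\medskip\noindent
\textbf{Keywords.} PDE-constrained optimization, switching constraints, outer
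approximation, convergence rates
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how many cutting planes are needed to solve the convex relaxation of the
optimal control problem
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-\yd\|_{L^2(Q)}^2
 +\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T;\R^n)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=\sum_{j=1}^nu_j(t)\psi_j(x)
 \quad\text{in }Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0\ \text{ in }\Omega,\\
& u\in D.
\end{aligned}\right.
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, a final time $T>0$,
form functions $\psi_j\in H^{-1}(\Omega)$, states $y_0\in L^2(\Omega)$ and
$\yd\in L^2(Q)$, and a Tikhonov parameter $\alpha\ge0$. The set $D$ consists of
$\{0,1\}^n$-valued controls with a uniformly bounded number of switchings. It may
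encode further restrictions, such as minimum dwell times.

Buchheim, Gr\"utering, and Meyer describe the closed convex hull of $D$ by linear
inequalities in local averages of the control~\cite{partI}. In~\cite{partII},
they minimize over this hull by outer approximation: each iteration solves a
parabolic control problem and adds a most violated inequality. Their main theorem
gives strong $L^2$-convergence if $\alpha>0$ and the partitions defining the
averages are nested, quasi-uniform, and arbitrarily fine. The resulting dual
bounds are used for branch-and-bound in~\cite{partIII}, and a related method for
elliptic problems with a total variation constraint is analyzed in~\cite{MS25}.
We are not aware of a convergence rate for the algorithm of~\cite{partII}.
Moreover, the excluded case $\alpha=0$ is the one with the smallest relaxation
gap, because the Tikhonov term is constant on $D$ and smaller at fractional
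controls. The experiments in~\cite[Sect.~5]{partII} show that the algorithm slows
down as $\alpha$ decreases.

For strongly convex problems in finite dimension, rates of order $1/k$ are known
for methods that add a most violated constraint. Pang~\cite{Pang15} obtains them
under a linear error bound, and Oustry and Cerulli~\cite{OC25},
extending~\cite{CODL22}, under a Slater condition. Pang also gives lower bounds
of order $1/k$ in an abstract model with many constraints. Slow runs of Kelley's
method~\cite{Kel60} that exploit ties are classical, see
\cite[Sect.~3.3.2]{Nes04}. These examples do not settle the behavior of the
algorithm of~\cite{partII}, which keeps all cuts and maximizes the violation over
all valid inequalities of a compact set of a special form.

We improve the main theorem of~\cite{partII} in two ways. Let $e_k$ be the
difference between the optimal value of the relaxation and the $k$th dual bound,
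and let $h_k$ be the mesh size of the $k$th partition.

First, we keep the subproblems of~\cite{partII} and still add one inequality per
iteration, but select it by a finite-dimensional convex quadratic problem. For
every $D$, every $\alpha\ge0$, and arbitrary partitions, Theorem~\ref{thm:linear}
and Proposition~\ref{prop:forms} give
\[
e_{k+1}\le(1-\omega)\,e_k+C\,h_{k+1},
\]
where $\omega>0$ depends only on $\Omega$ and the form functions. (If $\alpha=0$
and some $\psi_j$ is not in $L^2(\Omega)$, then $h_{k+1}$ is replaced by its
square root.) For the test problem of~\cite{partII}, we get $1-\omega<1/5$. The
method also produces feasible controls, and hence a computable stopping
criterion. Quadratic minorants are a known source of linearly convergent lower
bounds in gradient methods~\cite{DFR18,JGMTT21}, and we borrow this idea.
Measuring controls through their primitives is standard in the analysis of
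rounding schemes~\cite{HS13}. What we add is the passage from a minorant to a
single cutting plane in local averages, and a two-sided estimate for the heat
equation that makes the rate independent of $\alpha$.

Second, we show that such a change is necessary. For the unmodified algorithm on
quasi-uniform partitions, Theorem~\ref{thm:upper} bounds $e_k$ by $C/(\alpha k)$
plus a mesh error, without nestedness or a constraint qualification.
Theorem~\ref{thm:lower} gives the matching lower bound $c/(1+\alpha k)$ for a
single switch with a bounded number of switchings, and a divergent run for
$\alpha=0$. Thus, for accuracy $\eps$, the worst-case number of parabolic control
problems to be solved drops from order $1/(\alpha\eps)$ to at most order
$\log(1/\eps)$.

The paper is organized as follows. Section~\ref{sec:pre} recalls the setting
of~\cite{partII} and estimates the error caused by local averaging.
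Section~\ref{sec:linear} presents the new algorithm and its analysis.
Section~\ref{sec:violated} determines the rate for most violated cutting planes.
Appendix~\ref{sec:app} contains a combinatorial construction needed for the lower
bound.

\section{Preliminaries}\label{sec:pre}

As in~\cite{partII}, let $D$ be a nonempty set of $\{0,1\}^n$-valued functions
such that
\begin{align}
&D\text{ is bounded in }BV(0,T;\R^n),\tag{D1}\\
&D\text{ is closed in }L^p(0,T;\R^n)\text{ for some }p\in[1,\infty).\tag{D2}
\end{align}
By (D1), some $\sigma\in\N$ bounds the total number of switchings of every
$u\in D$. Norms and scalar products without subscript are those of the relevant
$L^2$-space, $\|u\|_1:=\sum_j\|u_j\|_{L^1(0,T)}$, and $|I|$ is the Lebesgue
measure of $I$. Let $U$ be the set of measurable controls with values in
$[0,1]^n$, and let $K\subset U$ be the closed convex hull of $D$. It does not
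depend on $p$, and it is compact in $L^2(0,T;\R^n)$ by (D1). With the affine
solution operator $S$ of the state equation, the relaxation reads
\begin{equation}\tag{PC}\label{eq:PC}
\min\ f(u):=J(Su,u)\quad\text{s.t.}\quad u\in K.
\end{equation}
We denote its optimal value by $f^\star$ and a minimizer by $u^\star$. Further,
we set
\[
Au:=Su-S0,\qquad \|v\|_\alpha^2:=\|Av\|^2+\alpha\|v\|^2,\qquad
Y:=\sup_{u\in U}\|Su-\yd\|,
\]
where $A$ is regarded as an operator into $L^2(Q)$. If the $\psi_j$ are linearly
independent, then $A$ is injective, so that $f$ is strictly convex also for
$\alpha=0$.

A partition of $(0,T)$ into intervals $I_1,\dots,I_N$ defines the projection
\[
\Pi(u):=\Big(\frac1{|I_i|}\int_{I_i}u_j\dt\Big)_{i,j}\in\R^{nN}.
\]
For $w\in\R^{nN}$, let $\overline w$ be the step function with these values. Then
$Pu:=\overline{\Pi(u)}$ is an orthogonal projection, and it maps $U$ into itself.
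The set $C_{D,\Pi}:=\conv\Pi(D)$ is compact \cite[Lemma~3.2]{partI} and therefore
equals $\Pi(K)$. Its normalized valid inequalities are
\[
H_{D,\Pi}:=\{(a,b)\in[-1,1]^{nN}\times\R:\ a^\top w\le b\ \ \forall w\in C_{D,\Pi}\}.
\]
For a sequence of projections $\Pi_k$, we write $h_k$ and $\tau_k$ for the
largest and the smallest interval length. Given a finite set $T_k$ of valid
inequalities, the subproblem of outer approximation is
\begin{equation}\tag{PC$_k$}\label{eq:PCk}
\min\ f(u)\quad\text{s.t.}\quad u\in U,\quad
a^\top\Pi(u)\le b\ \ \forall(\Pi,a,b)\in T_k.
\end{equation}
The method of~\cite{partII} and its convergence theorem are as follows.

\begin{algorithm}[H]
\caption{Outer approximation by most violated cuts~\cite{partII}}\label{alg:old}
\begin{algorithmic}[1]
\STATE Set $k=0$ and $T_0=\emptyset$.
\STATE Compute a minimizer $u^k$ of~\eqref{eq:PCk}. Stop if $u^k\in K$.
\STATE Choose a partition with $\Pi_{k+1}(u^k)\notin C_{D,\Pi_{k+1}}$.
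\STATE Choose a maximizer $(a,b)$ of $a^\top\Pi_{k+1}(u^k)-b$ over $H_{D,\Pi_{k+1}}$.
\STATE Set $T_{k+1}=T_k\cup\{(\Pi_{k+1},a,b)\}$, increase $k$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Thm.~3.2]{partII}}]\label{thm:old}
Let $\alpha>0$ and suppose that Algorithm~\ref{alg:old} does not stop. If the
partitions are nested, $h_k\to0$, and $h_k\le\kappa\tau_k$ with a constant
$\kappa$, then $u^k\to u^\star$ in $L^2(0,T;\R^n)$.
\end{theorem}

For any choice of valid cuts, the gaps $e_k:=f^\star-f(u^k)$ are nonnegative and
nonincreasing. Since $f$ is quadratic, every $u$ that is feasible
for~\eqref{eq:PCk} satisfies
\begin{equation}\label{eq:growth}
f(u)-f(u^k)=(f'(u^k),u-u^k)+\tfrac12\|u-u^k\|_\alpha^2,
\qquad (f'(u^k),u-u^k)\ge0.
\end{equation}

We next collect some properties of $A$. Let $0<\lambda_1\le\lambda_2\le\dots$ be
the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\Phi_i$.
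Put $\psi^i:=(\langle\psi_j,\Phi_i\rangle)_{j=1}^n$. Then
$\sum_i|\psi^i|^2/\lambda_i<\infty$, and $\sum_i|\psi^i|^2<\infty$ if all
$\psi_j$ are in $L^2(\Omega)$. Separation of variables gives
\begin{equation}\label{eq:modes}
Av=\sum_iR_{\lambda_i}(\psi^i\cdot v)\,\Phi_i,\qquad
(R_\lambda x)(t):=\int_0^te^{-\lambda(t-s)}x(s)\,\mathrm ds .
\end{equation}

\begin{lemma}\label{lem:A}
There is a constant $c$, depending only on $\Omega$ and the $\psi_j$, such that
the following holds.
\begin{itemize}
\item[(a)] If $0\le\mu\le\lambda$ and $\lambda>0$, then
$\frac\mu\lambda\|R_\mu x\|\le\|R_\lambda x\|\le\|R_\mu x\|$ for all $x\in L^2(0,T)$.
\item[(b)] $\|Av\|\le c\|v\|_1$ for all $v\in L^2(0,T;\R^n)$.
\item[(c)] If $Pv=0$ for a partition with mesh size $h$, then
$\|Av\|\le c\sqrt h\,\|v\|$. If moreover all $\psi_j$ are in $L^2(\Omega)$, then
$\|Av\|\le ch\|v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
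(a) The function $z:=R_\lambda R_\mu x=R_\mu R_\lambda x$ satisfies
$R_\lambda x=z'+\mu z$ and $R_\mu x=z'+\lambda z$. Since $z(0)=0$, we have
\[
\|z'+\nu z\|^2=\|z'\|^2+\nu\,z(T)^2+\nu^2\|z\|^2
\qquad\text{for }\nu\in\{\mu,\lambda\}.
\]
Comparing the two expressions term by term yields both inequalities.

(b) This follows from~\eqref{eq:modes} and Young's inequality
$\|R_\lambda x\|^2\le\|x\|_1^2/(2\lambda)$.

(c) If $x$ has mean zero on each interval, then $R_0x$ vanishes at all grid
points, so that $\|R_0x\|\le h\|x\|$. By (a), $\|R_\lambda x\|\le h\|x\|$.
Together with $\|R_\lambda x\|\le\|x\|/\lambda$, this also gives
$\|R_\lambda x\|^2\le h\|x\|^2/\lambda$. Insert these bounds
into~\eqref{eq:modes}.
\end{proof}

Throughout the paper, we set $r:=1$ if $\alpha>0$ or if all $\psi_j$ are in
$L^2(\Omega)$, and $r:=1/2$ otherwise. The next lemma applies in particular to
$g=f$.

\begin{lemma}\label{lem:avg}
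There is a constant $c_0$, depending only on the data of~\eqref{eq:P}, with the
following property. Let $g(u)=g^\circ(u)+\frac\alpha2\|u-\frac12\|^2$, where
$|g^\circ(u)-g^\circ(u')|\le3Y\|A(u-u')\|$ for all $u,u'\in U$. Then, for every
partition with mesh size $h$,
\[
g(Pu)\le g(u)+c_0h^r\quad\forall u\in U,\qquad
g(v)\le g(Pv)+c_0h^r\quad\forall v\in K .
\]
If all $\psi_j$ are in $L^2(\Omega)$, one $c_0$ works for all $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}
Let $u\in U$ and $x:=\|u-Pu\|\le\sqrt{nT}$. By orthogonality,
$\|u-\frac12\|^2=\|Pu-\frac12\|^2+x^2$, and hence
\[
g(Pu)-g(u)\le3Y\|A(u-Pu)\|-\tfrac\alpha2x^2\le3Yc\sqrt h\,x-\tfrac\alpha2x^2 .
\]
The right-hand side is at most $3Yc\sqrt{nTh}$, and at most
$9Y^2c^2h/(2\alpha)$ if $\alpha>0$. If all $\psi_j$ are in $L^2(\Omega)$, the
middle term is at most $3Yc\sqrt{nT}\,h$.

For $v\in D$, the function $v_j-(Pv)_j$ vanishes on each interval in which $v_j$
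does not switch. On any other interval its squared norm is at most $h/4$. Thus
$\|v-Pv\|^2\le\sigma h/4$, and this bound extends to $K$ by convexity and
continuity. Lemma~\ref{lem:A}(c) now gives
$g(v)-g(Pv)\le\frac32Yc\sqrt\sigma\,h+\alpha\sigma h/8$.
\end{proof}

\section{Outer approximation algorithm}\label{sec:linear}

A most violated inequality is selected without regard to the objective. We
instead select the cut by minimizing a quadratic minorant of $f$. The minorant is
built from a simple substitute for $\|Av\|^2$.

\begin{assumption}\label{ass:q}
We are given a quadratic form $q$ on $L^2(0,T;\R^n)$ and a number
$\omega\in(0,1]$ such that, for all $v$,
\[
0\le q(v)\le\|Av\|^2\qquad\text{and}\qquad
q(v)+\alpha\|v\|^2\ge\omega\|v\|_\alpha^2 .
\]
\end{assumption}

This does not restrict the data of~\eqref{eq:P}, see
Proposition~\ref{prop:forms} below. Given an iterate $u^k$, define the convex
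function
\begin{equation}\label{eq:model}
g_k(v):=f(u^k)+(f'(u^k),v-u^k)+\tfrac12q(v-u^k)+\tfrac\alpha2\|v-u^k\|^2\le f(v).
\end{equation}

\begin{algorithm}[H]
\caption{Outer approximation by minorant cuts}\label{alg:new}
\begin{algorithmic}[1]
\STATE Set $k=0$ and $T_0=\emptyset$.
\STATE Compute a minimizer $u^k$ of~\eqref{eq:PCk}.
\STATE Choose any partition, with projection $\Pi_{k+1}$, and a tolerance
$\eps_{k+1}\ge0$. Put $\varphi_k(w):=g_k(\overline w)$.
\STATE Find $v^k\in\conv D$ such that
\[
w:=\Pi_{k+1}(v^k),\qquad a:=-\nabla\varphi_k(w),\qquad
b:=\max\{a^\top w':w'\in C_{D,\Pi_{k+1}}\}
\]
satisfy $b-a^\top w\le\eps_{k+1}$.
\STATE Set $T_{k+1}=T_k\cup\{(\Pi_{k+1},a,b)\}$, increase $k$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

A positive multiple of $(a,b)$ belongs to $H_{D,\Pi_{k+1}}$, so the subproblems
are of the same type as in Algorithm~\ref{alg:old}. Step~4 is well defined,
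because a minimizer $w$ of $\varphi_k$ over $C_{D,\Pi_{k+1}}$ satisfies
$b=a^\top w$. In general, this step costs more than finding a most violated
inequality. However, it needs no further parabolic solve, since $f'(u^k)$ is
given by the adjoint state of~\eqref{eq:PCk}. The number $b-a^\top w$ is the
duality gap of the conditional gradient method. For $\eps_{k+1}>0$, that method
therefore completes Step~4, including the construction of $v^k$, with finitely
many linear optimizations over $D$~\cite{Jag13}. Finally,
$f(u^k)\le f^\star\le f(v^k)$, so one can stop when $f(v^k)-f(u^k)$ is small.

\begin{theorem}\label{thm:linear}
Let $\alpha\ge0$, let Assumption~\ref{ass:q} hold, and set
$\eta_k:=\eps_k+2c_0h_k^r$. For arbitrary partitions and all $k\ge0$, the
iterates of Algorithm~\ref{alg:new} satisfy
\begin{equation}\label{eq:contraction}
e_{k+1}\le(1-\omega)\,e_k+\eta_{k+1}
\end{equation}
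and, for every minimizer $u^\star$ of~\eqref{eq:PC},
\begin{equation}\label{eq:certificate}
\tfrac12\|u^k-u^\star\|_\alpha^2+\tfrac12\|v^k-u^\star\|_\alpha^2
\le f(v^k)-f(u^k)\le\frac{e_k+\eta_{k+1}}\omega .
\end{equation}
If $h_k\to0$ and $\eps_k\to0$, then $f(u^k)$ and $f(v^k)$ tend to $f^\star$, the
states $Su^k$ and $Sv^k$ tend to $Su^\star$ in $L^2(Q)$, and the following holds.
\begin{itemize}
\item[(i)] For $\alpha>0$, both $u^k$ and $v^k$ converge strongly in
$L^2(0,T;\R^n)$ to $u^\star$.
\item[(ii)] For $\alpha=0$, the $L^2$-distance from $v^k$ to the set of
minimizers tends to zero. If the $\psi_j$ are linearly independent, then
$v^k\to u^\star$ strongly and $u^k\rightharpoonup u^\star$ weakly in
$L^2(0,T;\R^n)$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $g_k=g^\circ+\frac\alpha2\|\cdot-\frac12\|^2$ with
\[
g^\circ(v)=\tfrac12\|Su^k-\yd\|^2+(Su^k-\yd,A(v-u^k))+\tfrac12q(v-u^k).
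\]
The seminorm $\sqrt q$ is bounded by $\|A\,\cdot\|$, and $\|A(v-u^k)\|\le2Y$ for
$v\in U$. Hence $g^\circ$ has the Lipschitz property required in
Lemma~\ref{lem:avg}.

Write $\Pi=\Pi_{k+1}$. Since $u^{k+1}$ satisfies the new cut and $\varphi_k$ is
convex,
\[
g_k(Pu^{k+1})\ge\varphi_k(w)-a^\top(\Pi(u^{k+1})-w)
\ge\varphi_k(w)-(b-a^\top w)\ge g_k(Pv^k)-\eps_{k+1}.
\]
By~\eqref{eq:model} and the two estimates of Lemma~\ref{lem:avg}, it follows that
\[
f(u^{k+1})\ge g_k(u^{k+1})\ge g_k(v^k)-\eta_{k+1}.
\]
The control $v^k\in K$ satisfies all earlier cuts, whichever partitions they come
from. Thus~\eqref{eq:growth} applies to $v^k$, and Assumption~\ref{ass:q} gives
\[
g_k(v^k)-f(u^k)\ge(f'(u^k),v^k-u^k)+\tfrac\omega2\|v^k-u^k\|_\alpha^2
\ge\omega\big(f(v^k)-f(u^k)\big).
\]
Combining the last two displays, we arrive at
\[
e_k-e_{k+1}+\eta_{k+1}\ge\omega\big(f(v^k)-f(u^k)\big)\ge\omega e_k .
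\]
This proves~\eqref{eq:contraction} and the second inequality
in~\eqref{eq:certificate}. For the first one, add
$\frac12\|u^k-u^\star\|_\alpha^2\le f^\star-f(u^k)$, which follows
from~\eqref{eq:growth}, and the analogous inequality
$\frac12\|v^k-u^\star\|_\alpha^2\le f(v^k)-f^\star$ for~\eqref{eq:PC}.

If $\eta_k\to0$, then~\eqref{eq:contraction} implies $e_k\to0$. The convergence
of the values and states, as well as (i), now follows
from~\eqref{eq:certificate}. For (ii), recall that $K$ is compact and $f$ is
continuous. If $A$ is injective, then $u^\star$ is unique, and
$Au^k\to Au^\star$ identifies it as the only weak accumulation point of the
bounded sequence $\{u^k\}$.
\end{proof}

In particular, if $\eta_k\le\omega\eps/2$ for all $k$, then $e_k\le\eps$ as soon
as $k\ge\omega^{-1}\log(2e_0/\eps)$. It remains to provide suitable forms $q$.

\begin{proposition}\label{prop:forms}
Assumption~\ref{ass:q} holds in each of the following cases.
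\begin{itemize}
\item[(a)] Let $\alpha>0$. Take $q=0$ and $\omega=\alpha/(\alpha+\|A\|^2)$.
\item[(b)] Let $\alpha\ge0$ and $\psi_1,\dots,\psi_n\in L^2(\Omega)$. Fix
$\mu\in(0,\lambda_1]$, let $z_j\in H_0^1(\Omega)$ solve $-\Delta z_j=\mu\psi_j$,
and take
\[
q(v)=\sum_{j,l=1}^n(z_j,z_l)\,(R_\mu v_j,R_\mu v_l).
\]
Let $\omega$ be the largest number in $(0,1]$ such that
$\|\sum_j\xi_jz_j\|^2\ge\omega\|\sum_j\xi_j\psi_j\|^2$ for all $\xi\in\R^n$.
\item[(c)] Let $\alpha\ge0$ and $\psi_1,\dots,\psi_n\in H^{-1}(\Omega)$. Let
$\mu_i$ be the power of two in $(\lambda_i/2,\lambda_i]$. Take
$q(v)=\frac14\sum_i\|R_{\mu_i}(\psi^i\cdot v)\|^2$ and $\omega=\frac14$.
\end{itemize}
In (b) and (c), $\omega$ does not depend on $\alpha$, $D$, $T$, $y_0$, or $\yd$.
\end{proposition}

\begin{proof}
Case (a) is immediate. In (b), a positive $\omega$ exists because
$(-\Delta)^{-1}$ is injective on the finite-dimensional span of the $\psi_j$.
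By~\eqref{eq:modes} and Lemma~\ref{lem:A}(a),
\[
\begin{aligned}
q(v)=\sum_i\frac{\mu^2}{\lambda_i^2}\|R_\mu(\psi^i\cdot v)\|^2\le\|Av\|^2
&\le\sum_i\|R_\mu(\psi^i\cdot v)\|^2\\
&=\int_0^T\Big\|\sum_j(R_\mu v_j)(t)\,\psi_j\Big\|^2\dt\le\frac{q(v)}\omega .
\end{aligned}
\]
In (c), the same lemma gives $q(v)\le\|Av\|^2\le4q(v)$.
\end{proof}

The form in (b) requires $n$ Poisson solves before the first iteration, and
afterwards only scalar linear ODEs. The form in (c) requires spectral information
and is included to cover all data admitted in~\eqref{eq:P}.

\begin{remark}
The experiments in~\cite[Sect.~5]{partII} use the unit square, $n=1$, and
$\psi(x)=\frac32-2(x_1-\frac12)^2-2(x_2-\frac12)^2$. Here $\lambda_1=2\pi^2$ and
$\Phi_1=2\sin(\pi x_1)\sin(\pi x_2)$. Case (b) with $\mu=\lambda_1$ gives
\[
\omega\ge\frac{(\psi,\Phi_1)^2}{\|\psi\|^2}
=\frac{180}{253}\Big(\frac4{\pi^2}+\frac{64}{\pi^4}\Big)^2>\frac45 .
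\]
Up to the term $\eta_{k+1}$, each cut thus divides the gap by at least five, for
every $\alpha\ge0$ and every $D$.
\end{remark}

\begin{remark}
For $\alpha>0$, no choice of cuts improves the order of the mesh error in
general. Take $n=T=1$, $\psi_1=0$, $D=\{\one_{(0,1/3)}\}$, and nested equidistant
dyadic partitions. The projection $Pu^\star$ for the $k$th partition is feasible
for~\eqref{eq:PCk}, so that $e_k\ge f(u^\star)-f(Pu^\star)=\alpha h_k/9$.
\end{remark}

\section{The rate for most violated cutting planes}\label{sec:violated}

We now return to Algorithm~\ref{alg:old}. The following theorem quantifies
Theorem~\ref{thm:old} and weakens its hypotheses. Its proof combines
Lemma~\ref{lem:avg} with the recursion used in~\cite[Sect.~4]{Pang15}. By
Lemma~\ref{lem:A}(b), $f$ is Lipschitz continuous on $U$ with respect to
$\|\cdot\|_1$, with constant $L:=cY+\alpha/2$.

\begin{theorem}\label{thm:upper}
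Let $\alpha>0$. For arbitrary partitions and $0\le l<k$, the iterates of
Algorithm~\ref{alg:old} satisfy
\[
\frac\alpha2\|u^k-u^\star\|^2\le e_k\le2c_0\max_{l<i\le k}h_i
+\frac{2nTL^2}\alpha\Big(\sum_{i=l+1}^k\frac{\tau_i^2}{h_i^2}\Big)^{-1}.
\]
Hence $u^k\to u^\star$ in $L^2(0,T;\R^n)$ whenever $h_k\to0$ and
$\sum_k(\tau_k/h_k)^2=\infty$. Under the hypotheses of Theorem~\ref{thm:old},
\[
e_k\le2c_0\,h_{\lfloor k/2\rfloor+1}+\frac{4nTL^2\kappa^2}{\alpha k}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from~\eqref{eq:growth}. Let $l\le i<k$, write
$\Pi=\Pi_{i+1}$, and let $\delta$ be the violation of the cut $(a,b)$ chosen at
$u^i$. By the minimax theorem, $\delta$ is the $\ell^1$-distance from $\Pi(u^i)$
to $C_{D,\Pi}$. Thus some $v\in K$ satisfies $\|Pv-Pu^i\|_1\le h_{i+1}\delta$,
and Lemma~\ref{lem:avg} yields
\[
e_i\le f(v)-f(u^i)\le Lh_{i+1}\delta+2c_0h_{i+1}.
\]
Since $u^{i+1}$ satisfies the cut and is feasible for (PC$_i$), we also have
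\[
\delta\le a^\top\Pi(u^i-u^{i+1})\le\frac{\sqrt{nT}}{\tau_{i+1}}\|u^i-u^{i+1}\|,
\qquad\frac\alpha2\|u^i-u^{i+1}\|^2\le e_i-e_{i+1}.
\]
Set $x_i:=e_i-2c_0\max_{l<j\le k}h_j$. We may assume $x_k>0$, so that
$x_l\ge\dots\ge x_k>0$. The above estimates then give
\[
\frac1{x_{i+1}}-\frac1{x_i}\ge\frac{x_i-x_{i+1}}{x_i^2}
\ge\frac\alpha{2nTL^2}\,\frac{\tau_{i+1}^2}{h_{i+1}^2},
\]
and summation proves the bound. For the convergence claim, let $k\to\infty$ and
then $l\to\infty$. For the last claim, take $l=\lfloor k/2\rfloor$.
\end{proof}

The bound on the gap is sharp in both $k$ and $\alpha$ for the basic constraint
\[
D_{\max}:=\{u\in BV(0,T):\ u\in\{0,1\}\text{ a.e.},\ |u|_{BV(0,T)}\le\sigma\}.
\]
By a \emph{run} of Algorithm~\ref{alg:old} we mean any sequence of choices
permitted in its Steps~3 and~4.

\begin{theorem}\label{thm:lower}
Let $n=1$, $\psi_1=\psi\in L^2(\Omega)\setminus\{0\}$, and $D=D_{\max}$ with
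$\sigma\ge1$. There are $\yd\in L^2(Q)$ and $c_1>0$ with the following property.
For all $\alpha\in[0,1]$, $m\in\N$, and $\bar h>0$, some run of
Algorithm~\ref{alg:old} on nested equidistant partitions with
$h_k\le4^{-k}\bar h$ satisfies
\begin{equation}\label{eq:lower}
\min\big\{e_k,\ \|u^k-u^\star\|^2\big\}\ge\frac{c_1}{1+\alpha m}
\qquad\text{for }k=1,\dots,m.
\end{equation}
For $\alpha=0$, there is such a run for which~\eqref{eq:lower} holds for all
$k\ge1$ and no subsequence of $\{u^k\}$ converges weakly to $u^\star$.
\end{theorem}

The idea is to prescribe the iterates and to construct the cuts afterwards. All
iterates carry the same infeasible spike. They compensate for it by a small mass
on a finely distributed set. Each cut forces this mass onto another set, but
hardly increases the objective.

\begin{proof}
Since $A$ is injective, all minimizers below are unique.

\emph{Step 1: The instance.}
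Let $t_0:=T/(2\sigma+2)$ and define
\[
J_i:=(2it_0,(2i+1)t_0)\quad(i=0,\dots,\sigma),\qquad W:=(t_0,2t_0).
\]
We call the remaining $\sigma$ intervals of length $t_0$ \emph{ramps}. Divide $W$
into six consecutive intervals $W_1,\dots,W_6$ of equal length. Let $d_0=d_1=0$
and $d_{i+1}=1-d_i$ for $i\ge1$. Let $\gamma$ be the continuous function with
\[
\gamma=40(1-2d_i)\text{ on }J_i,\quad\gamma=-30\text{ on }W_2,\quad
\gamma=1\text{ on }W_4\cup W_5,\quad\gamma(T)=0,
\]
which is affine on $W_1$, $W_3$, $W_6$, and on each ramp. Choose a Dirichlet
eigenfunction $\Phi$, scaled such that $(\psi,\Phi)=1$. For a number
$\Gamma\ge1$, set $p(t,x):=\Gamma\gamma(t)\Phi(x)$ and
$\yd:=S0+\partial_tp+\Delta p$. The adjoint equation gives
$A^*(S0-\yd)=\Gamma\gamma$. Hence $F:=f/\Gamma$ has the gradient
\[
F'(u)=\rho(u)+\beta u,\qquad\beta:=\frac\alpha\Gamma,\qquad
\rho(u):=\gamma+\frac1\Gamma\Big(A^*Au-\frac\alpha2\Big).
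\]
For $u\in U$, the function $z=R_\lambda^*R_\lambda u$ satisfies $z(T)=0$ and
$z'=\lambda z-R_\lambda u$, where both $R_\lambda u$ and $\lambda z$ take values
in $[0,T]$. By~\eqref{eq:modes}, $A^*Au$ therefore vanishes at $T$ and has
Lipschitz constant at most $T\|\psi\|^2$. We can thus fix $\Gamma$ such that, for
all $u\in U$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:small}
\beta\le10^{-3},\qquad|\rho(u)-\gamma|\le10^{-3},\qquad
\operatorname{Lip}(\rho(u)-\gamma)\le\min\{1,1/t_0\}.
\end{equation}
In particular, $\rho(u)$ is strictly monotone on each ramp.

\emph{Step 2: A family of most violated cuts.}
The affine function
\[
\pi(u):=\sum_{i=0}^\sigma\int_{J_i}(1-2d_i)(u-d_i)\dt
\]
equals $\sum_i\int_{J_i}|u-d_i|\dt$ on $U$. A binary control has at least
$\sigma+1$ switchings if it takes the value $1$ in $W$ and the value $d_i$ in
every $J_i$, each on a set of positive measure. So every $v\in D$ satisfies
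$\int_Wv\dt=0$ or $\pi(v)\ge t_0$. Consequently, for each step function
$\phi\colon W\to[-1,1]$, the inequality
\begin{equation}\label{eq:cut}
\int_W\phi\,u\dt\le\pi(u)
\end{equation}
is valid for $K$. We call it \emph{the cut $\phi$}.

We say that a function $G$ \emph{fits} $u\in U$ on a set if, a.e.\ on this set,
$G>0$ implies $u=0$ and $G<0$ implies $u=1$. We call $u\in U$ \emph{regular} if
$\pi(u)=0$ and $F'(u)$ fits $u$ on the ramps.

Let $u$ be regular and $0<x<1$. Outside $W$, the sets $\{u>x\}$ and
$\{\rho(u)+\beta x<0\}$ agree up to a null set. The continuous function
$\rho(u)+\beta x$ has no zero in any $\overline{J_i}$ and at most one in each
ramp. As $d_0=d_1=0$, the indicator function of $\{u>x\}\setminus W$ thus belongs
to $D$. Integrating over $x$, we obtain
\begin{equation}\label{eq:inK}
u-u\one_W\in K\qquad\text{for every regular }u.
\end{equation}
Now take an equidistant partition with mesh size $h$ that resolves $\phi$ and all
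$J_i$. After division by $h$, the cut $\phi$ is an element of $H_{D,\Pi}$.
By~\eqref{eq:inK}, a regular $u$ violates no element of $H_{D,\Pi}$ by more than
$h^{-1}\int_Wu\dt$. Therefore,
\begin{equation}\label{eq:most}
\begin{gathered}
\text{if $u$ is regular and $\phi=1$ a.e.\ on $W\cap\{u>0\}$, then}\\
\text{the cut $\phi$ is most violated at $u$, with violation }
h^{-1}\textstyle\int_Wu\dt .
\end{gathered}
\end{equation}

We will use the following optimality criterion. Suppose that $\hat u\in U$
satisfies some cuts $\phi^{(l)}$ with equality, and that
\[
G:=F'(\hat u)+\sum_l\Lambda_l\Big(\phi^{(l)}\one_W-\sum_i(1-2d_i)\one_{J_i}\Big)
\]
fits $\hat u$ on $(0,T)$ for certain $\Lambda_l\ge0$. By convexity, every
$u\in U$ that satisfies these cuts then obeys
\begin{equation}\label{eq:crit}
F(u)-F(\hat u)\ge\int_0^TG\,(u-\hat u)\dt,\qquad G\,(u-\hat u)\ge0\ \text{ a.e.}
\end{equation}
For example, the minimizer of $F$ over $\{u\in U:\pi(u)=0,\ u=0\text{ on }W\}$ is
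regular, so it lies in $K$ by~\eqref{eq:inK}. It meets the criterion with the
single cut $\phi\equiv1$ and the multiplier $35$. Hence it is $u^\star$, and
\begin{equation}\label{eq:ustar}
u^\star=0\quad\text{on }W.
\end{equation}

\emph{Step 3: The prescribed iterates.}
Replacing $m$ by $m+10^4$ only affects $c_1$, so let $m\ge10^4$. For $k\ge0$, put
\[
\vartheta_k:=\frac1{10}\Big(1+\frac m{m+k}\Big),\qquad
\Delta_k:=\vartheta_k-\vartheta_{k+1}=\frac m{10(m+k)(m+k+1)} .
\]
Then $\frac1{10}<\vartheta_k\le\frac15$, and $\Delta_k\ge1/(50m)$ for $k\le m$.
Let $\zeta>0$ be a small number, to be fixed depending only on the instance. In
what follows, $C$ denotes constants that are independent of $\alpha$, $m$,
$\bar h$, $k$, and $\zeta$. Choose a rational multiple $\eps$ of $t_0$ with
\[
\zeta/2\le\eps\,(1+\alpha m)\le\zeta .
\]
Then choose $s\in(0,\bar h]$ such that $\eps$ and $t_0/6$ are integer multiples
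of $s$ and
\[
s_k:=4^{-\lfloor k/6\rfloor}s\le\zeta\Delta_k\qquad\text{for all }k\ge0 .
\]
The intervals of the equidistant partition with mesh size $4^{-i}s$ are called
\emph{cells of level $i$}. For $\zeta<t_0/6$, let $Z$ be the initial subinterval
of $W_4$ of length $\eps$, and set $B:=W_5$ and $E:=W\setminus(Z\cup B)$. Let
$B_k\subset B$ be the sets of Lemma~\ref{lem:cuts}, and define on $B$
\[
w_{-1}:=0,\qquad w_k:=\frac{2\eps}{\vartheta_k|B_k|}\,\one_{B_k}\quad(k\ge0).
\]
We have $w_k\le C\eps\le\frac12$ for small $\zeta$. For $k\ge-1$, let $\hat u_k$
minimize $F$ over all $u\in U$ with
\[
\pi(u)=0,\qquad u=1\text{ on }Z,\qquad\int_Eu\dt=\eps,\qquad
\int_Iu\dt=\int_Iw_k\dt ,
\]
where $I$ ranges over the cells of level $k+24$ in $B$. Then $\hat u_k$ is
regular and vanishes on $B\setminus B_k$, where $B_{-1}:=\emptyset$. Write
$\rho_k:=\rho(\hat u_k)$.

The control $\hat u_k$ also minimizes $(F'(\hat u_k),\cdot)$ over the same set.
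Let $I$ be $E$ or a cell of level $k+24$ in $B_k$. Since mass can be moved within
$I$, there is a number $\nu_I$ such that $F'(\hat u_k)-\nu_I$ fits $\hat u_k$ on
$I$. On $E$, we have $\gamma\ge-30$ and $\hat u_k\not\equiv0$, and moreover
$\hat u_k\not\equiv1$ on $W_2$. Hence $|\nu_E+30|\le1$. On a cell $I\subset B_k$,
both $\{\hat u_k\ge w_k\}$ and $\{\hat u_k\le w_k\}$ have positive measure, so
that
\[
\inf_I\rho_k+\beta w_k\le\nu_I\le\sup_I\rho_k+\beta w_k .
\]
Call $k$ \emph{admissible} if $k\le m$ or $\alpha=0$. For $k\ge0$, define a step
function $\nu_k$ on the cells $I\subset B$ of level $k+24$ as follows. If $k$ is
admissible and $I\subset B_k$, set $\nu_k:=\nu_I$. Otherwise, set
$\nu_k:=\inf_I\rho_k$. For admissible $k$, the function $F'(\hat u_k)-\nu_k$ then
fits $\hat u_k$ on $B$. For $k\le m$, we have
$\beta w_k\le C\alpha\eps\le C\zeta\Delta_k$. Together with~\eqref{eq:small},
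this shows for all $k\ge0$ that
\begin{equation}\label{eq:nu}
|\nu_k-1|\le2\cdot10^{-3},\qquad|\nu_k-\rho_k|\le C\zeta\Delta_k\qquad\text{on }B.
\end{equation}
Denoting the mean value over $B_k$ by $\langle\cdot\rangle_k$, we set
\[
\tilde\nu_k:=\nu_k/\langle\nu_k\rangle_k,\qquad
\theta_k:=-\vartheta_k\tilde\nu_k\qquad\text{on }B.
\]
Then $|\tilde\nu_k-1|\le\frac1{200}$ and $-\frac14\le\theta_k\le0$.

Whenever a function on $B$ is used as a cut, we extend it by $1$ to $E\cup Z$.
In addition, let $\phi^\circ$ be $1$ on $E$, $-1$ on $Z$, and $0$ on $B$. The
control $\hat u_k$ satisfies the cut $\phi^\circ$ with equality. For $k\ge0$, the
same holds for the cut $\theta_k$, because $\int_B\theta_k\hat u_k\dt=-2\eps$.

For admissible $k\ge0$, apply the criterion of Step~2 to the cuts $\theta_k$ and
$\phi^\circ$, with the multipliers
$\Lambda:=\langle\nu_k\rangle_k/\vartheta_k\le11$ and $-\nu_E-\Lambda>0$. This
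gives
\[
G=F'(\hat u_k)-\nu_k\text{ on }B,\quad G=F'(\hat u_k)-\nu_E\text{ on }E,\quad
G=F'(\hat u_k)+2\Lambda+\nu_E\le-1\text{ on }Z.
\]
On each $J_i$, the function $G$ has the sign of $\gamma$, since the multipliers
sum to at most $31$. On the ramps, $G=F'(\hat u_k)$. Thus $G$ fits $\hat u_k$.
For $k=-1$, the same argument works with $\phi^\circ$ alone and $\Lambda=0$,
since then $G>0$ on $B$. We conclude for all admissible $k\ge-1$ that
\begin{equation}\label{eq:two}
\hat u_k\text{ minimizes $F$ over $U$ subject to the cut $\phi^\circ$ and,
if $k\ge0$, the cut }\theta_k .
\end{equation}
Moreover, we may insert $u=u^\star$ in~\eqref{eq:crit} and keep only the integral
over $Z$. In view of~\eqref{eq:ustar}, this yields
\begin{equation}\label{eq:gap}
f^\star-f(\hat u_k)\ge\Gamma\eps\ge\eps,\qquad\hat u_k-u^\star=1\ \text{ on }Z .
\end{equation}

\emph{Step 4: The functions $\theta_k$ increase slowly.}
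Let $k\ge0$, $v:=\hat u_{k+1}-\hat u_k$, and $v_B:=v\one_B$. The constraints
outside $B$ do not depend on $k$. So $v-v_B$ is a feasible direction at
$\hat u_k$, and its negative is one at $\hat u_{k+1}$. Adding the two variational
inequalities gives $(Av,A(v-v_B))+\alpha\|v-v_B\|^2\le0$. With
Lemma~\ref{lem:A}(a), we obtain
\[
\|Av\|\le\|Av_B\|\le\|\psi\|\,\|R_0v_B\| .
\]
By~\eqref{eq:equi}, at the grid points of level $\lfloor k/6\rfloor$ we have
$|R_0v_B|\le2\eps/\vartheta_{k+1}-2\eps/\vartheta_k\le200\eps\Delta_k$. Between
two such points, $R_0v_B$ varies by at most $s_k$. Hence
$\|Av\|\le C\zeta\Delta_k$. By Lemma~\ref{lem:A}(b) and duality, $A^*$ is bounded
from $L^2(Q)$ to $L^\infty(0,T)$, so that
$|\rho_{k+1}-\rho_k|\le C\zeta\Delta_k$.

Furthermore, $\rho_k$ is $1$-Lipschitz on $B$, so~\eqref{eq:equi} implies
$|\langle\rho_k\rangle_{k+1}-\langle\rho_k\rangle_k|\le s_k$. Combining these
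estimates with~\eqref{eq:nu}, we find
\[
|\tilde\nu_{k+1}-\tilde\nu_k|\le C\zeta\Delta_k,\qquad
\sup_I\tilde\nu_k-\inf_I\tilde\nu_k\le C\zeta\Delta_k
\]
for every cell $I\subset B$ of level $\lfloor k/6\rfloor$. We now fix $\zeta$ so
small that, in addition to the earlier requirements, $C\zeta\le\frac1{100}$ in
this display. From
$\theta_{k+1}-\theta_k=\Delta_k\tilde\nu_k-\vartheta_{k+1}(\tilde\nu_{k+1}-\tilde\nu_k)$
we get
\[
|\theta_{k+1}-\theta_k-\Delta_k|\le\Delta_k/100 .
\]
As $m\ge10^4$, the numbers $\Delta_k$ and $\Delta_{3j}$ differ by a factor of at
most $1.01$ if $|k-3j|\le40$. Also, $\lfloor(3j+4)/6\rfloor\le j$ for all
$j\ge0$. The hypotheses (H1) and (H2) of Lemma~\ref{lem:cuts} therefore hold with
$\delta_j:=0.9\,\Delta_{3j}$. Let $\phi_{-1},\phi_0,\dots$ be the functions
provided by that lemma.

\emph{Step 5: The run.}
Let $\Pi_i$, $i\ge1$, be given by the cells of level $i+34$, and add the cuts
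$\phi^\circ,\phi_{-1},\phi_0,\phi_1,\dots$ in this order. Each of them is
resolved by its partition.

The first iterate $u^0$ minimizes $F$ over $U$. By~\eqref{eq:small}, it is
regular, vanishes on $Z\cup B$, and equals $1$ on $W_2$. By~\eqref{eq:most}, the
cut $\phi^\circ$ is a legal choice.

Now let $k\ge-1$ be admissible. Problem (PC$_{k+2}$) contains the cuts
$\phi^\circ$ and $\phi_l$, $-1\le l<k$. By Lemma~\ref{lem:cuts}(ii), $\hat u_k$
satisfies all of them. By Lemma~\ref{lem:cuts}(iii), they imply the cut
$\theta_k$ on $U$ if $k\ge0$. Thus~\eqref{eq:two} shows that $u^{k+2}=\hat u_k$.
By Lemma~\ref{lem:cuts}(i) and~\eqref{eq:most}, the cut $\phi_k$ is most violated
at this iterate, and its violation is positive. So the algorithm does not stop,
and our choices in its Steps~3 and~4 are legal.

Now~\eqref{eq:gap} gives~\eqref{eq:lower}. If $\alpha=0$, every $k$ is
admissible, and $u^k-u^\star=1$ on $Z$ for all $k\ge1$. This excludes weak
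convergence of any subsequence to $u^\star$.
\end{proof}

\begin{remark}
The run for $\alpha=0$ meets every hypothesis of Theorem~\ref{thm:old} except
$\alpha>0$, which therefore cannot be dropped there. On the same instance,
Algorithm~\ref{alg:new} converges linearly for suitable $h_k$ and $\eps_k$. Note
that Theorem~\ref{thm:lower} is a worst-case statement. It uses the freedom to
choose among several most violated inequalities, and for $\alpha>0$ the run
depends on $m$. It makes no claim about a particular tie-breaking rule.
\end{remark}

\appendix
\section{Existence of slowly improving cuts}\label{sec:app}

This appendix constructs the sets and cuts used in the proof of
Theorem~\ref{thm:lower}. A most violated cut must equal $1$ on the support of the
current iterate. We arrange the cuts in triples in which these large values
cancel, and we interleave the triples so that one is completed in every third
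iteration. No attempt is made to optimize the constants.

Let $B$ be an interval whose length is an integer multiple of $s>0$. The cells of
level $i$ are the intervals of its equidistant partition with mesh size
$4^{-i}s$. Null sets are ignored.

\begin{lemma}\label{lem:cuts}
There are sets $B_k\subset B$, $k\ge0$, such that $B_k$ is a union of cells of
level $k+24$, $|B_k|\ge4^{-22}|B|$, and
\begin{equation}\label{eq:equi}
\frac{|I\cap B_k|}{|B_k|}=\frac{|I\cap B_{k+1}|}{|B_{k+1}|}
\qquad\text{for all cells $I$ of level }\lfloor k/6\rfloor,
\end{equation}
and which have the following property. Let $\theta_k\colon B\to[-\frac14,0]$,
$k\ge0$, be constant on the cells of level $k+24$. Assume that for every $j\ge0$
there is $\delta_j\in(0,\frac1{250}]$ with
\begin{itemize}
\item[(H1)] $\delta_j\le\theta_{k+1}-\theta_k\le\frac54\delta_j$ for all $k\ge0$
with $|k-3j|\le40$,
\item[(H2)] $\sup_I\theta_{3j+4}-\inf_I\theta_{3j+4}\le\delta_j$ for all cells
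$I$ of level $j$.
\end{itemize}
Then there are functions $\phi_l\colon B\to[-1,1]$, $l\ge-1$, constant on the
cells of level $l+37$, such that
\begin{itemize}
\item[(i)] $\phi_l=1$ on $B_l$ for $l\ge0$;
\item[(ii)] $\int_B(\phi_l-\theta_k)u\dt\le0$ whenever $-1\le l<k$ and $u\ge0$
has the same mean values on the cells of level $k+24$ as a multiple of
$\one_{B_k}$;
\item[(iii)] for every $k\ge0$, some convex combination of
$\phi_{-1},\dots,\phi_{k-1}$ is at least $\theta_k$ on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The sets.}
For $t\in B$ and $i\ge0$, let $x_i(t)\in\{0,1,2,3\}$ indicate which quarter of
its cell of level $i$ contains $t$. On each cell of level $0$, these digits are
independent and uniformly distributed. The triples
\[
\GG_j:=\{3j-9,\ 3j-5,\ 3j-1\},\qquad j\ge3,
\]
partition the nonnegative integers other than $1,2,5$. Let $B_1$, $B_2$, $B_5$ be
the sets $\{x_0=1\}$, $\{x_0=2\}$, $\{x_0=3\}$, and let $B_{-1}:=\emptyset$. If
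$k$ is the $i$th element of $\GG_j$, where $i\in\{1,2,3\}$, set
\[
B_k:=\{x_0=0,\ x_j=i,\ x_{j+1}=\dots=x_{j+20}=0\}.
\]
Here $k/3<j\le k/3+3$. This gives the claims on the level and the measure of
$B_k$. It also gives~\eqref{eq:equi}: for $k\le5$, a cell of level
$\lfloor k/6\rfloor$ fixes no digit, and for $k\ge6$, the only condition that
$B_k$ or $B_{k+1}$ imposes on the fixed digits is $x_0=0$.

Each of $B_1,B_2,B_5$ is disjoint from all other sets. Two different sets from
triples $\GG_j$ and $\GG_{j'}$ are disjoint if $|j-j'|\le20$. In particular,
\begin{equation}\label{eq:disj}
B_k\cap B_l=\emptyset\qquad\text{for }0<|k-l|\le50 .
\end{equation}
If $k\notin\GG_j$, then $B_k$ either misses all three sets of $\GG_j$ or does not
restrict $x_j$. Hence, for $k\notin\GG_j$ and every cell $I$ of level $j$,
\begin{equation}\label{eq:indep}
|I\cap B_k\cap B_l|\ \text{ is the same for all }l\in\GG_j .
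\end{equation}

\emph{The functions.}
By (H1), $\theta_k$ increases with $k$. For $j\ge0$, let $\Theta_j:=\theta_k$ on
$B_k$ for $3j\le k\le3j+3$, and $\Theta_j:=\theta_{3j+4}$ elsewhere. Then
\begin{equation}\label{eq:Theta}
\theta_{3j}\le\Theta_j\le\theta_{3j+4}\ \text{ on }B,\qquad
\Theta_j\le\theta_k\ \text{ on }B_k\ \text{ for all }k\ge3j .
\end{equation}
For $j=0,1,2$, let $\phi_{3j-1}$ be $1$ on $B_{3j-1}$ and $\Theta_j$ elsewhere.
Let $\phi_1$ be $1$ on $B_1$ and $\theta_2$ elsewhere. For $j\ge3$ and
$l\in\GG_j$, define
\[
\phi_l:=\begin{cases}
1&\text{on }B_l,\\
\frac12(3\Theta_j-1)&\text{on }B_k,\ k\in\GG_j\setminus\{l\},\\
\theta_k&\text{on }B_k,\ 3j-9<k<3j-1,\ k\notin\GG_j,\ \text{ if }l\ne3j-1,\\
3\Theta_j-2\theta_k&\text{on }B_k,\ 3j-9<k<3j-1,\ k\notin\GG_j,\ \text{ if }l=3j-1,\\
\Theta_j&\text{elsewhere.}
\end{cases}
\]
By~\eqref{eq:disj}, these functions are well defined. They take values in
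$[-1,1]$ and satisfy (i). The definition of $\phi_l$ involves only indices up to
$l+13$, so $\phi_l$ is constant on the cells of level $l+37$. Moreover,
\begin{equation}\label{eq:mean}
\phi_{3j-1}\ge\Theta_j\quad(j\le2),\qquad
\tfrac13\textstyle\sum_{l\in\GG_j}\phi_l=\Theta_j\quad(j\ge3).
\end{equation}

\emph{Proof of (ii).}
Since $u$ vanishes outside $B_k$, the claim holds whenever $\phi_l\le\theta_k$ on
$B_k$. For $l\in\{-1,1,2,5\}$, this follows from~\eqref{eq:Theta} and
monotonicity. Let $l\in\GG_j$. If $l<k\le3j-1$, then on $B_k$ we have
$\phi_l=\theta_k$ or $\phi_l\le-\frac12$. If $3j\le k\le3j+40$, then
$\phi_l=\Theta_j\le\theta_k$ on $B_k$, by~\eqref{eq:disj} and~\eqref{eq:Theta}.

It remains to treat $k>3j+40$. Then $\phi_l$ and $\theta_k$ are both constant on
the cells of level $k+24$, so we may take $u=\one_{B_k}$. Write
$\theta:=\theta_{3j+4}$. Let $\xi$ be $1$ on $B_l$, $-\frac12$ on the other two
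sets of $\GG_j$, and $0$ elsewhere. Since
$2(\theta-\theta_{3j-8})\le30\delta_j$ by (H1), the definition of $\phi_l$ gives
\[
\phi_l\le\theta+30\delta_j+(1-\theta)\,\xi\qquad\text{on }B .
\]
By~\eqref{eq:indep}, $\int_{I\cap B_k}\xi\dt=0$ for each cell $I$ of level $j$.
Thus (H2) implies $\int_{B_k}(1-\theta)\xi\dt\le\delta_j|B_k|$. On the other
hand, $\theta_k\ge\theta_{3j+40}\ge\theta+36\delta_j$. This proves (ii).

\emph{Proof of (iii).}
Write $k=3j+i$ with $i\in\{0,1,2\}$, and put $\delta:=\delta_j$. In view
of~\eqref{eq:mean}, it suffices to show that
\[
X:=(1-3i\delta)(\Theta_j-\theta_k)+3\delta\sum_{l=3j}^{k-1}(\phi_l-\theta_k)\ge0 .
\]
For $i=0$, this is~\eqref{eq:Theta}. Let $i\ge1$. For $3j\le l<k$, let $N_l$ be
the union of the other two sets in the triple of $l$. That is,
\[
N_{3j}=B_{3j+4}\cup B_{3j+8},\qquad
N_{3j+1}=B_{3j-3}\cup B_{3j+5}\quad(j\ge1),\qquad N_1:=\emptyset .
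\]
By~\eqref{eq:disj}, the sets $N_{3j}$, $N_{3j+1}$, $B_{3j},\dots,B_{3j+3}$ are
pairwise disjoint. On $N_l$, we have
$\phi_l-\theta_k\ge\frac12(\theta_k-1)\ge-\frac58$. Outside $N_l$, we have
$\phi_l\ge\theta_{\max\{3j-2,0\}}\ge\theta_k-5\delta$. There are four cases.
\begin{itemize}
\item On $B_k$, all terms of $X$ vanish.
\item On $B_l$ with $3j\le l<k$, we have $\Theta_j-\theta_k\ge-\frac52\delta$ and
$\phi_l-\theta_k\ge1$. Hence $X\ge-\frac52\delta+3\delta(1-5\delta)\ge0$.
\item On $N_l$ with $3j\le l<k$, we have
$\Theta_j=\theta_{3j+4}\ge\theta_k+2\delta$. Hence
$X\ge2\delta(1-6\delta)-3\delta(\frac58+5\delta)=\delta(\frac18-27\delta)\ge0$.
\item Elsewhere, $\Theta_j\ge\theta_{k+1}\ge\theta_k+\delta$. Hence
$X\ge\delta(1-6\delta)-30\delta^2\ge0$.
\end{itemize}
This completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{partI}
C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control
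problems with combinatorial switching constraints, Part I: Convex relaxations},
arXiv:2203.07121, 2022.

\bibitem{partII}
C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control
problems with combinatorial switching constraints, Part II: Outer approximation
algorithm}, arXiv:2204.07008, 2022.

\bibitem{partIII}
C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control
problems with combinatorial switching constraints, Part III: Branch-and-bound
algorithm}, arXiv:2401.10018, 2024.

\bibitem{CODL22}
M.~Cerulli, A.~Oustry, C.~D'Ambrosio, and L.~Liberti, \emph{Convergent algorithms
for a class of convex semi-infinite programs}, SIAM J. Optim., 32 (2022).

\bibitem{DFR18}
D.~Drusvyatskiy, M.~Fazel, and S.~Roy, \emph{An optimal first order method based
on optimal quadratic averaging}, SIAM J. Optim., 28 (2018).

\bibitem{HS13}
F.~M. Hante and S.~Sager, \emph{Relaxation methods for mixed-integer optimal
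control of partial differential equations}, Comput. Optim. Appl., 55 (2013).

\bibitem{Jag13}
M.~Jaggi, \emph{Revisiting Frank--Wolfe: Projection-free sparse convex
optimization}, in Proceedings of the 30th International Conference on Machine
Learning, 2013.

\bibitem{JGMTT21}
M.~Jahani, N.~V.~C. Gudapati, C.~Ma, R.~Tappenden, and M.~Tak\'a\v{c}, \emph{Fast
and safe: Accelerated gradient methods with optimality certificates and
underestimate sequences}, Comput. Optim. Appl., 79 (2021).

\bibitem{Kel60}
J.~E. Kelley, Jr., \emph{The cutting-plane method for solving convex programs},
J. Soc. Indust. Appl. Math., 8 (1960), pp.~703--712.

\bibitem{MS25}
C.~Meyer and A.~Schiemann, \emph{Dual regularization and outer approximation of
optimal control problems in BV}, arXiv:2501.13489, 2025.

\bibitem{Nes04}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{OC25}
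A.~Oustry and M.~Cerulli, \emph{Convex semi-infinite programming algorithms with
inexact separation oracles}, Optim. Lett., 19 (2025), pp.~437--462.

\bibitem{Pang15}
C.~H.~J. Pang, \emph{First order constrained optimization algorithms with
feasibility updates}, arXiv:1506.08247, 2015.

\end{thebibliography}
\end{document}
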